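\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pois}{Pois}

\title{Strategyproof Lotteries Yield Nearly Maximum Matchings\\ in Large Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When students rank only a few schools, some of them go unmatched. How many depends heavily on the mechanism. Take $n$ students with independent, uniformly random lists of length $d$ over $n$ one-seat schools, and let $n\to\infty$ before $d$ grows. Serial Dictatorship leaves a fraction of about $(\ln 2)/d$ unmatched, Deferred Acceptance with independent lotteries about $e^{-\sqrt d}$, and a maximum matching about $e^{-d}$. It is natural to ask how much of this gap is forced by incentives.

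Our main result is that in this model the best strategyproof mechanism leaves a fraction $\exp(-d+2\sqrt d+O(d^{1/4}))$ unmatched. The mechanism that attains this bound is randomized, and truthful reporting maximizes each student's expected utility at every profile. Randomizing over deterministic strategyproof mechanisms is not enough: for $d\ge100$, every such lottery leaves a fraction of at least $\frac1{10}\exp(-\sqrt{(d\ln d)/2})$ unmatched. With a fixed proportion of spare seats, the optimal fractions for the two classes become $\exp(-d^2\ln d+O(d^2))$ and $\exp(-\Theta(d))$.

A planner in such a market who cares only about incentives and the number of matches therefore needs lists whose length is roughly the square root of what Deferred Acceptance requires.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Participants in a large matching market rarely evaluate more than a handful of their options. A family may rank a dozen schools out of several hundred, and a student who gets none of them is placed wherever a seat happens to remain. The number of such students is one of the main costs of running a market with short preference lists.

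Faenza and Vuorinen~\cite{FV} study this cost for Serial Dictatorship with random lists. They show that in a large market with enough seats, every student is more likely to be matched when lists are longer. They argue that designers need a correct estimate of the loss caused by short lists, and they close by asking about other mechanisms.

In this paper we keep their model and optimize over mechanisms. An unmatched student can have three causes: the lists may admit no larger matching, a larger matching may be incompatible with truthful reporting, or the mechanism may simply be a poor one. Only the first two are reasons to ask families for longer lists. We determine the size of the second, and find that the third accounts for almost all of the loss of the standard mechanisms.

\subsection{Our Contributions}

Unless stated otherwise, there are $n$ schools with one seat each, and students have independent, uniformly random lists of $d$ acceptable schools. The \emph{loss} of a mechanism is the expected fraction of unmatched students as $n\to\infty$ with $d$ fixed. A mechanism is \emph{strategyproof} if truthful reporting always maximizes expected utility. It is \emph{universally strategyproof} if it is a lottery over deterministic strategyproof mechanisms. The second class contains Serial Dictatorship, Deferred Acceptance and Top Trading Cycles, with any priorities and tie-breaking rules that do not depend on the reports.

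\smallskip\noindent{\bf 1.~The optimal strategyproof loss in balanced markets.}
With as many students as seats, the smallest loss of a strategyproof mechanism is $\exp(-d+2\sqrt d+O(d^{1/4}))$. This is Theorem~\ref{thm:main}. The upper bound comes from a new mechanism, which we call \emph{Fractional Offers}. The lower bound assumes no symmetry, efficiency or locality.

\smallskip\noindent{\bf 2.~A barrier for lotteries over deterministic mechanisms.}
In the same markets, every universally strategyproof mechanism has loss at least $\exp(-O(\sqrt{d\ln d}))$, see Theorem~\ref{thm:universal}. Deferred Acceptance with independent lotteries is thus optimal in its class up to a factor $O(\sqrt{\ln d})$ in the exponent. Table~\ref{tab} restates these results in terms of list lengths.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Mechanism & Loss & Length needed & Source\\
\midrule
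Serial Dictatorship & $(\ln2+o(1))/d$ & $(\ln 2+o(1))e^{L}$ & \cite{FV}\\
Deferred Acceptance & $e^{-\sqrt d+O(1)}$ & $(1+o(1))L^2$ & \cite{WZ,KMQ}\\
Any universally strategyproof & $\ge\frac1{10}e^{-\sqrt{(d\ln d)/2}}$ & $\ge(1-o(1))L^2/\ln L$ & Theorem~\ref{thm:universal}\\
Best strategyproof & $e^{-d+2\sqrt d+O(d^{1/4})}$ & $L+2\sqrt L+O(L^{1/4})$ & Theorem~\ref{thm:main}\\
Maximum matching & $(1+o(1))e^{-d}$ & $L+O(1)$ & \cite{FM,BLS}\\
\bottomrule
\end{tabular}
\caption{Large balanced markets: the loss for large $d$, and the list length needed for a loss of $e^{-L}$. Deferred Acceptance uses independent uniform priorities.}\label{tab}
\end{table}

\noindent{\bf 3.~Markets with spare seats.}
If the ratio of students to seats is a constant $\lambda<1$, the optimal loss is $\exp(-d^2\ln d+O(d^2))$ for strategyproof mechanisms and $\exp(-\Theta(d))$ for universally strategyproof ones (Theorem~\ref{thm:slack}). In this case we can also let $d$ grow with $n$. Lists of length $O(\sqrt{\ln n})$ let a strategyproof mechanism match everyone with high probability (Theorem~\ref{thm:finite}).

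\smallskip\noindent{\bf 4.~Unequal schools.}
The separation between the two classes persists in large balanced markets with finitely many types of schools that differ in popularity and capacity (Theorem~\ref{thm:hetero}).

\subsection{Organization of the Paper}

Section~\ref{sec:models} presents the model, the results, the mechanism, and the limit market used to analyze it. Section~\ref{sec:proofs} proves that the mechanism is feasible and strategyproof, and then proves the upper and lower bounds. Section~\ref{sec:conclusions} lists open questions. The two extensions are proved in Appendix~\ref{app}.

\subsection{Related Literature}

The closest earlier results concern particular mechanisms in the balanced market. For Serial Dictatorship, \cite{FV} show that the matched fraction $x$ solves $\int_0^x(1-s^d)^{-1}ds=1$ and that $x^d\to1/2$. This gives $1-x\sim(\ln2)/d$. For Deferred Acceptance with independent uniform priorities, the loss is $e^{-\tau}$, where $\tau>0$ solves $e^{-\tau}=(1-(1-e^{-\tau})/\tau)^d$, so that $\tau=\sqrt d+O(1)$; see Weinberg and Zou~\cite{WZ} and Arnosti~\cite{Arn}. Kanoria, Min and Qian~\cite{KMQ} obtain the exponent $\sqrt d$ when $d\to\infty$ and $d=o(\ln^2n)$. Potukuchi and Singh~\cite{PS} show that $\ln^2n$ is the threshold for a perfect stable matching.

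For $d\ge3$ a maximum matching has loss $e^{-\xi}(1+\xi)+(1-e^{-\xi})^d-1\sim e^{-d}$, where $\xi$ is the largest root of $\xi=d(1-e^{-\xi})^{d-1}$~\cite{FM,BLS}. Aguiar and Hong~\cite{AH} study the change of exponent from $d$ to $\sqrt d$ as a cost of stability. We show that universal strategyproofness imposes nearly the same cost, while strategyproofness does not. The results in these two paragraphs serve only for comparison and are not used in our proofs.

Krysta, Manlove, Rastegari and Zhang~\cite{KMRZ} study matching size under truthfulness in the worst case, where Random Serial Dictatorship has ratio $e/(e-1)$. Erdil~\cite{Erd} shows that a strategyproof mechanism can dominate Random Serial Dictatorship, and Basteck and Ehlers~\cite{BE} study the waste of strategyproof mechanisms. It is known that a strategyproof random mechanism need not decompose into deterministic strategyproof ones~\cite{PU}. Our theorems measure how much this matters in a typical market.

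Our construction uses several known ideas. Schools ration their seats by the uniform rule, characterized by Sprumont~\cite{Spr}. Iterating this rule gives a school-proposing form of the fractional deferred acceptance procedures of Alkan and Gale~\cite{AG} and Kesten and \"Unver~\cite{KU}, which are not strategyproof. Students choose greedily from a polymatroid~\cite{Edm}, a structure that Ashlagi and Shi~\cite{AS} use for incentive compatibility in continuum markets. We add a way to make the procedure exactly strategyproof and feasible in finite markets, and a budget that yields the optimal second-order term. The analysis uses local weak convergence~\cite{AlS}. The lower bounds start from the swap monotonicity and invariance properties of Mennle and Seuken~\cite{MS}, and from the standard description of deterministic strategyproof mechanisms by menus.

\subsection{Notation}

We use $i,j$ for students and $a,c$ for schools. We write $y_+=\max(y,0)$ and $f(S)=\sum_{a\in S}f_a$. We will use the Chernoff bounds, for $x\ge\nu$,
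\begin{equation}\label{eq:tail}
\P(\Pois(\nu)\ge x)\le\min\bigl\{(e\nu/x)^x,\ e^{-(x-\nu)^2/(2x)}\bigr\},\qquad \P(\Pois(\nu)\le\nu/2)\le e^{-\nu/8}.
\end{equation}

\section{Models and Results}\label{sec:models}

\subsection{A Discrete Random Market Model}

\paragraph{Model description.}
There are $m$ students and $n$ one-seat schools. Student $i$ reports an ordered list $R_i$ of the schools she finds acceptable. We write $R$ for the profile and $R_{-i}$ for the profile without $i$. We also view a profile as a bipartite graph that joins students to the schools they list.

A \emph{mechanism} maps each profile to a lottery over matchings in this graph. Let $x_{ia}(R)$ be the probability that $i$ gets $a$. By the Birkhoff--von Neumann theorem, any nonnegative matrix that is supported on the edges and has row and column sums at most $1$ arises from such a lottery. The mechanism is \emph{strategyproof} if
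\begin{equation}\label{eq:sp}
\sum_{a\in S}x_{ia}(R)\ \ge\ \sum_{a\in S}x_{ia}(R_i',R_{-i})
\end{equation}
for all $R$, $i$, $R_i'$ and every initial segment $S$ of $R_i$. This is the usual stochastic dominance notion: truthful reporting is optimal for every utility function consistent with the list. The mechanism is \emph{universally strategyproof} if it draws a deterministic strategyproof mechanism, independently of the reports, and runs it. Our mechanisms satisfy~\eqref{eq:sp} for lists of all lengths. Our lower bounds need it only for lists of length exactly $d$.

In the random market, the lists are independent and uniform over sequences of $d$ distinct schools. Let $U$ be the expected fraction of unmatched students. We fix $d$, choose a mechanism for each market size, and let $n\to\infty$ with $m/n\to\lambda\in(0,1]$. Upper bounds on the \emph{loss} refer to $\limsup U$, and lower bounds to $\liminf U$.

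\paragraph{Main results.}
The Fractional Offers mechanism is defined in Section~\ref{sec:mechanism}. Its \emph{plain} version has no parameters, and its \emph{tuned} version depends on $d$. Both are strategyproof.

\begin{theorem}\label{thm:main}
Let $\lambda=1$.
\begin{enumerate}
\item[(a)] For $d\ge4$, every strategyproof mechanism has loss at least $e^{-d+2\sqrt d}/(330d^2)$.
\item[(b)] For $d$ large enough, tuned Fractional Offers has loss at most $\exp(-d+2\sqrt d+O(d^{1/4}))$.
\item[(c)] Plain Fractional Offers has loss at most $\exp(-d+(2+\sqrt2)\sqrt d+O(1))$.
\end{enumerate}
\end{theorem}

No choice of priorities, endowments or tie-breaking in the standard mechanisms comes close to this.

\begin{theorem}\label{thm:universal}
Let $\lambda=1$ and $d\ge100$. Every universally strategyproof mechanism has loss at least $\frac1{10}\exp\bigl(-\sqrt{(d\ln d)/2}\bigr)$.
\end{theorem}

Spare seats help both classes, but the relation between their exponents stays roughly quadratic.

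\begin{theorem}\label{thm:slack}
Fix $\lambda\in(0,1)$. Implicit constants may depend on $\lambda$.
\begin{enumerate}
\item[(a)] Every strategyproof mechanism has loss at least $\exp(-d^2\ln d-O(d^2))$.
\item[(b)] Plain Fractional Offers has loss at most $\exp(-d^2\ln d+O(d^2))$.
\item[(c)] Every universally strategyproof mechanism has loss at least $c_\lambda^d$, where $c_\lambda=1-(1-e^{-\lambda})/\lambda>0$. Serial Dictatorship has loss at most $\lambda^d$.
\end{enumerate}
\end{theorem}

\paragraph{Where the gap comes from.}
Under a deterministic strategyproof mechanism, a student faces a menu of schools determined by the other reports. Each entry of her list is an almost independent attempt to hit this menu. Small menus leave many students with $d$ misses. Large menus let students stop early, and then many schools are reached by nobody. A strategyproof lottery can instead offer her about $1/d$ of every school, with these chances mutually exclusive. She then uses her whole list and is still matched almost surely.

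\subsection{The Fractional Offers Mechanism}\label{sec:mechanism}

The mechanism has parameters $\alpha,\kappa>0$ and $h\in(0,\infty]$. A school is \emph{popular} for a student if at least $h$ other students list it. In the plain version $h=\infty$, so no school is popular and $\alpha,\kappa$ play no role. In the tuned version
\begin{equation}\label{eq:tuned}
h=d/2,\qquad \kappa=d^{-1/4},\qquad \alpha=\frac{1-\kappa}{d-2/\kappa}.
\end{equation}

\paragraph{How students use offers.}
An \emph{offer} of size $b$ is a pair $(f,g)$, its \emph{base} and its \emph{bonus}. It equals $(\min(b,\alpha),(b-\alpha)_+)$ if the school is popular, and $(b,0)$ otherwise. For a student who holds offers $(f_a,g_a)$, define
\[
v(S)=\min\bigl\{1,\ f(S)+\min(\kappa,g(S))\bigr\}.
\]
If $S$ is the set of schools above $a$ on her list, she gets $a$ with probability $v(S\cup\{a\})-v(S)$. In words, she goes down her list and accepts as much as she can, up to a total of $1$, of which at most $\kappa$ may come from bonuses. If the offer of $a$ has size $b$, then
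\begin{equation}\label{eq:demand}
v(S\cup\{a\})-v(S)=\min(b,z),\qquad
z=\begin{cases}\min\{1-v(S),\ \alpha+(\kappa-g(S))_+\}&\text{if $a$ is popular,}\\ 1-v(S)&\text{otherwise.}\end{cases}
\end{equation}
We call $z$ her \emph{demand} for $a$. It is nonincreasing in the bases and bonuses of the schools in $S$. The purpose of the bonus budget is to keep students from filling up before the end of their lists.

\paragraph{How schools make offers.}
If the other students who list a school have demands $z=(z_j)$, the school can offer
\begin{equation}\label{eq:phi}
\Phi(z)=\max\Bigl\{b\in[0,\tfrac12]:\ b+\sum_j\min(b,z_j)\le1\Bigr\}.
\end{equation}
This function is nonincreasing and $1$-Lipschitz in each $z_j$.

Given a profile $H$ of some of the students and a set $Z$ of \emph{closed} schools, we define the offer $o^t(a;H,Z)$ of school $a$ to a newcomer recursively. In this definition, $a$ is popular if at least $h$ students of $H$ list it.
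\begin{itemize}
\item If $t=0$ or $a\in Z$, the offer is $(0,0)$.
\item Otherwise, consider each student $j$ of $H$ who lists $a$. Let $z_j$ be her demand for $a$ when she holds the offer $o^{t-1}(c;H_{-j},Z)$ from each school $c$ above $a$ on her list. The offer has size $\Phi((z_j)_j)$.
\end{itemize}
Let $r=\lceil\sqrt{\ln(n+1)}\,\rceil$, and call a cycle \emph{short} if its length is at most $4r$. Let $Z(H)$ be the set of schools on short cycles of $H$. At the profile $R$, the mechanism gives student $i$ the offers
\[
o_{ia}=o^r\bigl(a;R_{-i},Z(R_{-i})\bigr),
\]
and defines $x_{ia}(R)$ by~\eqref{eq:demand} for the schools on her list.

A student's offers ignore her report, which is what gives strategyproofness. The difficulty is feasibility, because different students' offers are computed in different markets. Closing the schools on short cycles and capping offers at $1/2$ resolves this.

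\begin{theorem}\label{thm:feasible}
For all $m,n$ and all parameters, the matrix $x(R)$ has row and column sums at most $1$ at every profile $R$, and the resulting mechanism is strategyproof.
\end{theorem}

\subsection{A Limit Market Model}\label{sec:limit}

\paragraph{Description.}
The limit market is a random tree rooted at a school. For each $k=0,\dots,d-1$, an independent $\Pois(\lambda)$ number of students rank the root in position $k+1$. Each of them lists $d-1$ further schools, which are the roots of independent copies of the tree.

With no closed schools, the offer $o^t$ of the root is nondecreasing in $t$ (Lemma~\ref{lem:basic}), so it has a limit $(f,g)$. Degrees are finite and the recursion is continuous, so the limit offers satisfy the same recursion. Take independent copies $(f_1,g_1),\dots,(f_d,g_d)$ and put
\[
F_k=\sum_{l\le k}f_l,\qquad G_k=\sum_{l\le k}g_l,\qquad V_k=\min\{1,F_k+\min(\kappa,G_k)\},\qquad \bar u=1-\E V_d.
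\]
Mark each student of the root with the total base and total bonus of the schools she ranks above it. These marks determine the demands. They form a Poisson process with intensity $\lambda\sum_{k<d}\mathrm{Law}(F_k,G_k)$.

\paragraph{Connection to the discrete model.}
The next lemma bounds the loss by $\bar u$. It also shows that $\bar u$ can be computed either from the students' side or from the unused capacity of schools.

\begin{lemma}\label{lem:limit}
The loss of Fractional Offers is at most $\bar u$. Moreover,
\begin{equation}\label{eq:balance}
1-\lambda+\lambda\bar u=\E\Bigl(1-\sum_j\min(z_j,\tfrac12)\Bigr)_+.
\end{equation}
Here the $z_j$ are the demands of the students of the root, which counts as popular if it has at least $h+1$ students.
\end{lemma}

\subsection{Implications and Extensions}

\paragraph{Finite markets.}
With spare seats, a one-step variant is already effective. The \emph{Equal Shares} mechanism gives student $i$ the offer $(1/(D+1),0)$ from a school that $D$ other students list.

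\begin{theorem}\label{thm:finite}
Fix $\lambda\in(0,1)$. Equal Shares is strategyproof. If $m\le\lambda n$ and $1/(1-\lambda)\le d\le n$, it leaves each student unmatched with probability at most $\exp(-((1-\lambda)d-1)^2/2)$. In contrast, if $m/n\to\lambda$ and $d=o(\ln n)$, every universally strategyproof mechanism leaves $n^{1-o(1)}$ students unmatched in expectation.
\end{theorem}

In particular, if $m\le\lambda n$ and $d\ge(1+\eps)\sqrt{2\ln n}/(1-\lambda)$ for a fixed $\eps>0$, then Equal Shares matches everyone with high probability.

\paragraph{Schools with different popularity and capacity.}
Suppose that school $a$ has a weight $w_a>0$ and $q_a\ge1$ seats. The pairs $(w_a,q_a)$ come from a fixed finite set, and their empirical law converges to that of a pair $(W,Q)$ with $\E W=1$. There are $m=\sum_aq_a$ students. Each independently draws $d$ schools in turn, without replacement and with probabilities proportional to the weights. We adapt plain Fractional Offers by replacing the bound $1$ in~\eqref{eq:phi} with $q_a$.

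\begin{theorem}\label{thm:hetero}
In this market, plain Fractional Offers is strategyproof and has loss at most $e^{-\Omega(d)}$, while every mechanism has loss at least $e^{-O(d)}$. Every universally strategyproof mechanism has loss at least $e^{-O(\sqrt{d\ln d})}$. These bounds hold for large $d$, with constants that depend on the school types and their proportions.
\end{theorem}

\subsection{Discussion of the Model}

As in~\cite{FV}, a list contains all the schools that a student finds acceptable. We do not model the choice of which schools to drop under a binding cap.

Our objective is the number of matches alone. Fractional Offers treats students symmetrically, but it uses no school priorities and need not be Pareto efficient. In a balanced market, the tuned version spreads a student's probability almost evenly over her list, so the gain in matches comes at a cost in ranks.

Finally, apart from Theorem~\ref{thm:finite}, our bounds on the unmatched fraction take $n\to\infty$ first and give no rate in $n$. They describe what incentives permit in large markets, and are not numerical predictions for a market of a given size.

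\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Feasibility and Strategyproofness}

We begin with two elementary lemmas. The first says that the uniform rule clears a single school.

\begin{lemma}\label{lem:uniform}
For every finite family $z$ of nonnegative demands,
\[
\sum_i\min(z_i,\Phi(z_{-i}))=\min\Bigl\{1,\sum_i\min(z_i,\tfrac12)\Bigr\}.
\]
\end{lemma}
\begin{proof}
Let $\psi(b)=\sum_j\min(b,z_j)$, and let $b^*$ be the largest $b\in[0,\frac12]$ with $\psi(b)\le1$. For $0\le b\le\min(z_i,\frac12)$ we have $b+\sum_{j\ne i}\min(b,z_j)=\psi(b)$, so $b\le\Phi(z_{-i})$ if and only if $b\le b^*$. Hence $\min(z_i,\Phi(z_{-i}))=\min(z_i,b^*)$. Summing over $i$ gives $\psi(b^*)$, which equals $\min\{1,\psi(\frac12)\}$ by continuity.
\end{proof}

\begin{lemma}\label{lem:basic}
Both components of $o^t(a;H,Z)$ are nondecreasing in $t$ and nonincreasing in $Z$. The offer depends only on the lists of the students within distance $2t$ of $a$ in $H$, and on which schools within that distance belong to $Z$.
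\end{lemma}
\begin{proof}
Whether a school is popular does not depend on $t$ or $Z$. Larger offers give smaller demands, smaller demands give a larger $\Phi$, and both components of an offer are nondecreasing in its size. Since $o^0=(0,0)$, both monotonicity claims follow by induction on $t$. The last claim holds because each recursive call moves along two edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
\emph{Incentives.} Fix $i$ and $R_{-i}$. This fixes her offers from all schools, and hence her function $v$. Adding a nonnegative additive function and truncating at a constant both preserve monotonicity and submodularity, so $v$ is monotone and submodular. Whatever list she reports, she gets each school with probability equal to its marginal value given the schools above it. By submodularity, she therefore gets a school of any set $S$ with probability at most $v(S)\le1$. If she reports truthfully and $S$ is an initial segment of her list, the marginal values add up to exactly $v(S)$. This proves~\eqref{eq:sp} and the bound on row sums.

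\emph{Schools on short cycles.} Let $a\in Z(R)$, and take a shortest cycle through $a$. It contains exactly two students who list $a$, since a third would give a shorter cycle through $a$. For any other student $i$ who lists $a$, the cycle survives in $R_{-i}$, so $o_{ia}=(0,0)$. The two remaining offers have size at most $\frac12$ each, so $\sum_ix_{ia}\le1$.

\emph{Other schools.} Let $a\notin Z(R)$. Then
\begin{equation}\label{eq:far}
\text{no walk of length at most $4r-2$ that avoids $a$ joins two distinct students who list $a$.}
\end{equation}
Let $i\ne j$ both list $a$, and let $c$ be above $a$ on the list of $j$. We claim that
\begin{equation}\label{eq:conservative}
o^{r-1}\bigl(c;(R_{-i})_{-j},Z(R_{-i})\bigr)\le o_{jc}\quad\text{componentwise.}
\end{equation}
That is, the computation of $o_{ia}$ never overestimates the offers that $j$ really holds.

Let $B$ be the ball of radius $2r-2$ around $c$ in $R_{-j}$. It contains no student who lists $a$. Otherwise the edge $jc$, followed by a shortest path from $c$ to the nearest such student, would contradict~\eqref{eq:far}. In particular $B$ contains neither $i$ nor $a$.

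Next, $Z(R_{-i})$ and $Z(R)$ agree on $B$. Indeed, suppose that a school $c'\in B$ belongs to $Z(R)\setminus Z(R_{-i})$. Then $c'$ lies on a short cycle through $i$, and this cycle avoids $a$ because $a\notin Z(R)$. The distance from $c'$ to $i$ along the cycle is odd and at most $2r$. Going from $j$ to $c$, then to $c'$ inside $B$, and then to $i$ gives a walk that avoids $a$ and has length at most $1+(2r-2)+(2r-1)$. This contradicts~\eqref{eq:far}.

By Lemma~\ref{lem:basic} and the inclusion $Z(R_{-j})\subseteq Z(R)$, the left side of~\eqref{eq:conservative} therefore equals
\[
o^{r-1}(c;R_{-j},Z(R))\le o^r(c;R_{-j},Z(R_{-j}))=o_{jc},
\]
which proves the claim.

Now let $z_j$ be the true demand of $j$ for $a$, computed from her offers $o_{jc}$. School $a$ is popular either for all the students who list it or for none. By~\eqref{eq:conservative}, the demand attributed to $j$ in the computation of $o_{ia}$ is at least $z_j$. So $o_{ia}$ has size at most $\Phi(z_{-i})$. By~\eqref{eq:demand} and Lemma~\ref{lem:uniform}, $\sum_ix_{ia}\le\sum_i\min(z_i,\Phi(z_{-i}))\le1$.
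\end{proof}

\subsection{Connections Between the Discrete and Limit Markets}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Fix $t$ and a student $i$. Consider the balls of radius $2t$ in $R_{-i}$ around the $d$ schools she lists. By the usual breadth-first exploration and Poisson approximation, they converge jointly in total variation to the corresponding balls in $d$ independent limit trees.

These balls miss $Z(R_{-i})$ with high probability. If the ball around $a$ meets this set, then for some $s\le2t+4r$ there is a path on $s$ vertices that starts at $a$, together with an extra edge from its last vertex to an earlier one. There are at most $s(m+n)^{s-1}$ such configurations. Each has $s$ edges and is present with probability at most $(d/n)^s$. Since $r=o(\ln n)$, the sum of these bounds over $s$ is $n^{-1+o(1)}$.

For large $n$ we have $r\ge t$, so $o^r\ge o^t$. The lower limit of the probability that $i$ is matched is therefore at least the value of $\E V_d$ computed from depth-$t$ offers in the tree. Letting $t\to\infty$ proves the first claim.

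For the second, write $\lambda(1-\bar u)=\lambda\sum_{k<d}\E(V_{k+1}-V_k)$. By~\eqref{eq:demand}, $V_{k+1}-V_k$ is the amount taken from the root of an independent tree by one additional student with mark $(F_k,G_k)$. A Poisson process $\Pi$ with intensity $\mu$ satisfies Mecke's formula,
\[
\int\E\,\varphi(\xi,\Pi)\,\mu(d\xi)=\E\sum_{\xi\in\Pi}\varphi(\xi,\Pi-\delta_\xi).
\]
Applied to the marks of the students of the root, it gives $\lambda(1-\bar u)=\E\sum_j\min(z_j,\Phi(z_{-j}))$. Lemma~\ref{lem:uniform} now gives~\eqref{eq:balance}.
\end{proof}

\subsection{Limit Market: Upper Bounds}

We do not solve for the law of the limit offer. Instead we use a dichotomy. If schools face few demands, offers are large and students are matched. If they face many, schools are full, and~\eqref{eq:balance} again shows that students are matched.

\begin{lemma}\label{lem:plain}
For plain Fractional Offers, let $\tau=\lambda\sum_{k<d}\P(F_k<1)$. Then
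\begin{align}
\bar u&\le\P\bigl(\Pois(d\tau)>d^2-2d\bigr),\label{eq:students}\\
1-\lambda+\lambda\bar u&\le\exp\bigl(-\tau+2\sqrt{\tau+2}+8\bigr).\label{eq:schools}
\end{align}
\end{lemma}
\begin{proof}
Here $V_k=\min(1,F_k)$. The number $N$ of positive demands at the root is $\Pois(\tau)$, and~\eqref{eq:phi} gives $f\ge1/(N+2)$. By convexity, $F_d\ge d^2/(2d+N_1+\dots+N_d)$, where the $N_l$ are independent copies of $N$. Since $\bar u\le\P(F_d<1)$, this proves~\eqref{eq:students}.

Let $\theta=\sqrt{\tau+2}$ and $I=\sum_{k<d}\E[e^{-\theta(1-F_k)};F_k<1]$. By~\eqref{eq:balance}, Markov's inequality and the Laplace transform of a Poisson process,
\[
1-\lambda+\lambda\bar u\le e^\theta\,\E e^{-\theta\sum_j\min(z_j,1/2)}\le\exp\bigl(\theta-\tau+I+\tau e^{-\theta/2}\bigr).
\]
We have $\tau e^{-\theta/2}\le\theta^2e^{-\theta/2}<3$, so it remains to show that $I\le\theta+5$.

Let $\eta=\theta^{-2}$ and $\varphi(s)=\exp(\theta(\min(s,1+\eta)-1))$. This function is nondecreasing and at most $e^{1/\theta}$. When $F_k<1$,
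\[
\varphi(F_{k+1})-\varphi(F_k)\ge e^{-\theta(1-F_k)}\,\theta\min(f_{k+1},\eta).
\]
Summing over $k$ and using independence gives $e^{1/\theta}\ge I\theta\,\E\min(f,\eta)$. By Jensen's inequality and the bound $\E(N-\tau)_+\le\sqrt\tau$,
\[
\E\min(f,\eta)\ge\frac1{\E\max(N+2,\tau+2)}\ge\frac1{\theta^2+\theta}.
\]
Hence $I\le e^{1/\theta}(\theta+1)\le(1+2/\theta)(\theta+1)\le\theta+5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and Theorem~\ref{thm:slack}(b)]
We may assume that $d$ is large. Let $\lambda=1$. If $\tau\le d-2-\sqrt{2d}$, then~\eqref{eq:students} and~\eqref{eq:tail} give $\bar u\le e^{-(d-2-\tau)^2/2}\le e^{-d}$. Otherwise~\eqref{eq:schools} and $\tau\le d$ give $\bar u\le\exp(-d+\sqrt{2d}+2\sqrt{d+2}+10)$.

Let $\lambda<1$. The left side of~\eqref{eq:schools} is at least $1-\lambda$, so $\tau$ is at most a constant $C$ that depends only on $\lambda$. By~\eqref{eq:students} and~\eqref{eq:tail},
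\[
\bar u\le\bigl(eC/(d-2)\bigr)^{d(d-2)}=\exp(-d^2\ln d+O(d^2)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We use the parameters~\eqref{eq:tuned}, with $\lambda=1$ and $d$ large. Note that $1/\alpha=d(1+\kappa+O(\kappa^2))$. Let $D\sim\Pois(d)$ be the number of students of the root.

\emph{Step 1: the bases almost always add up to $1-\kappa$.} Let $X=(D+1-1/\alpha)_+$. By~\eqref{eq:phi} and the convexity of $1/x$,
\[
f\ge\min\{\alpha,1/(D+1)\}\ge\alpha-\alpha^2X.
\]
Also
\[
\E e^{\kappa X}\le1+\exp\bigl(d(e^\kappa-1)+\kappa-\kappa/\alpha\bigr)=1+\exp\bigl(-(\tfrac12+o(1))d\kappa^2\bigr)\le2.
\]
Since $d\alpha=1-\kappa+2\alpha/\kappa$, the event $F_d<1-\kappa$ forces the sum of $d$ independent copies of $X$ to exceed $2/(\kappa\alpha)\ge2d/\kappa$. Therefore
\begin{equation}\label{eq:base}
\P(F_d<1-\kappa)\le2^de^{-2d}\le e^{-d}.
\end{equation}

\emph{Step 2: typical offers.} In this proof, let $\tau=\sum_{k<d}\P(G_k<\kappa)\le d$. The number $N$ of students of the root who have bonus budget left is $\Pois(\tau)$. Call the offer of the root \emph{typical} if
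\[
D\ge d/2,\qquad D+1\le d+d^{2/3},\qquad N+1\le\tau+d^{2/3}.
\]
By~\eqref{eq:tail}, this fails with probability $\delta\le e^{-\Omega(d^{1/3})}$. Put
\[
\gamma=\frac{1-\alpha(d+d^{2/3})}{\tau+d^{2/3}}=\frac{(1+o(1))\kappa}{\tau+d^{2/3}}.
\]
A typical offer comes from a popular school, where a student without bonus budget demands at most $\alpha$. So $b=\alpha+\gamma\le\frac12$ satisfies
\[
b+\sum_j\min(b,z_j)\le\alpha(D+1)+\gamma(N+1)\le1.
\]
Thus a typical offer has $f=\alpha$ and $g\ge\gamma$.

\emph{Step 3: the case $\tau\le0.99d$.} Here $\gamma\ge\kappa/(0.995d)$. So $G_d<\kappa$ requires at least $0.005d$ atypical offers, which has probability at most $2^d\delta^{0.005d}\le e^{-d}$. If $G_d\ge\kappa$ and $F_d\ge1-\kappa$, then $V_d=1$. Together with~\eqref{eq:base}, this gives $\bar u\le2e^{-d}$.

\emph{Step 4: the case $\tau>0.99d$.} With probability at least $1-d\delta$, all $d$ offers of a student are typical. On this event, for all $k<d$,
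\begin{equation}\label{eq:typical}
1-V_k\ge\alpha(d-2/\kappa-k)_+,\qquad G_{k+1}-G_k\ge\gamma\ge\kappa/(2d).
\end{equation}
We bound the right side of~\eqref{eq:balance} separately for popular roots and for other roots.

Call a student \emph{weak} if her demand at a popular root would be less than $100/d$. For a student with mark $(F_k,G_k)$, this requires one of
\[
G_k\ge\kappa,\qquad 0<\kappa-G_k<100/d,\qquad 1-V_k<100/d.
\]
Under~\eqref{eq:typical}, only $O(1/\kappa)$ indices $k$ satisfy the second or third condition. So the number of weak students of the root is Poisson with mean at most $d-\tau+O(1/\kappa)+d^2\delta\le0.02d$. A popular root with $\sum_j\min(z_j,\frac12)<1$ has more than $d/2$ students, and fewer than $d/100$ of them are not weak. It therefore has at least $0.49d$ weak students. By~\eqref{eq:tail}, this has probability at most $(0.02e/0.49)^{0.49d}\le e^{-d}$.

At any other root, a student with mark $(F_k,G_k)$ demands $1-V_k$. Let $\theta=\sqrt d$. By Markov's inequality and the Poisson Laplace transform, these roots contribute at most
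\[
\exp\Bigl(\theta-d+\sum_{k<d}\E e^{-\theta\min(1-V_k,1/2)}\Bigr).
\]
By~\eqref{eq:typical}, the sum in the exponent is at most
\[
d^2\delta+de^{-\theta/2}+\int_0^\infty e^{-\theta\alpha(s-2/\kappa)_+}\,ds=o(1)+\frac2\kappa+\frac1{\theta\alpha}=\sqrt d+O(d^{1/4}).
\]
Hence $\bar u\le e^{-d}+\exp(-d+2\sqrt d+O(d^{1/4}))$. In both cases, Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\subsection{Discrete Market: Lower Bounds}

Consider any strategyproof mechanism. For $0\le k\le d$, let $y_{ik}(R)$ be the probability that student $i$ gets none of her first $k$ choices. Let $\rho_k=\frac1m\sum_i\E y_{ik}$, so that $\rho_0=1$ and $\rho_d=U$.

\begin{lemma}\label{lem:rho}
\begin{enumerate}
\item[(a)] $y_{ik}$ depends on $R_i$ only through its first $k$ entries.
\item[(b)] $\rho_k\le(d-k)/d+U$.
\item[(c)] If the mechanism is universally strategyproof, then $\rho_k\le(U^{1/d}+d/n)^k$.
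\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply~\eqref{eq:sp} in both directions to two lists with the same first $k$ entries.

For (b), let $1\le k<d$ and let $a$ be the $k$-th entry of $R_i$. Let $R_i'$ be the list with entries $k$ and $k+1$ swapped. Part (a) for the first $k-1$ entries and~\eqref{eq:sp} for the first $k$ give $x_{ia}(R)\ge x_{ia}(R_i',R_{-i})$. Since $R_i'$ is also uniform, averaging gives $\rho_{k-1}-\rho_k\ge\rho_k-\rho_{k+1}$. So $\rho_k$ is convex in $k$ and lies below its chord.

For (c), fix a deterministic strategyproof mechanism, a student $i$, and $R_{-i}$. Her \emph{menu} is the set of schools that she can obtain with some list of length $d$. By~\eqref{eq:sp}, she gets one of her first $k$ choices exactly when one of them is in the menu. Let $Y$ be the fraction of schools outside the menu. Her first $k$ choices all miss the menu with probability between $(Y-d/n)_+^k$ and $Y^k$. Now regard $Y$ as random, over the choice of $i$, $R_{-i}$ and the deterministic mechanism. For $1\le k\le d$,
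\[
\rho_k^{1/k}\le\|Y\|_k\le\|Y\|_d\le\|(Y-d/n)_+\|_d+d/n\le U^{1/d}+d/n.\qedhere
\]
\end{proof}

For the rest of this section, pass to a subsequence along which $U$ tends to its lower limit $u$ and every $\rho_k$ converges. We keep the notation $\rho_k$ for the limits. The next lemma expresses the main obstruction. A mechanism cannot reserve a student's probability for a school that needs her, because the amount she has left does not depend on which school comes next.

\begin{lemma}\label{lem:vacancy}
If $N_0,\dots,N_{d-1}$ are independent $\Pois(\lambda)$ variables, then
\[
1-\lambda+\lambda u\ge\E\Bigl(1-\sum_{k<d}\rho_kN_k\Bigr)_+.
\]
\end{lemma}
\begin{proof}
The \emph{pattern} of a school is the vector $\nu$ in which $\nu_k$ counts the students who rank it in position $k+1$. The patterns of any two schools are asymptotically independent copies of $N=(N_k)$. So the empirical law of patterns converges in probability to the law of $N$, in $R$ as well as in $R_{-i}$. Let $A=\{\nu:\sum_k\rho_k\nu_k<1\}$, and let $\mathbf e_k$ be the $k$-th unit vector.

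Student $i$ gets her $(k+1)$-th choice with probability at most $y_{ik}$. Condition on $R_{-i}$ and on her first $k$ entries. This fixes $y_{ik}$, by Lemma~\ref{lem:rho}(a), and her next entry is uniform over the other $n-k$ schools. The conditional probability that this entry has its pattern in $A$ thus converges in probability to $\P(N+\mathbf e_k\in A)$, uniformly in $i$. Hence the expected number of students matched to schools with pattern in $A$ is at most
\[
n\sum_{k<d}\lambda\rho_k\,\P(N+\mathbf e_k\in A)+o(n)=n\,\E\Bigl[\sum_{k<d}\rho_kN_k;\ N\in A\Bigr]+o(n).
\]
The expected number of such schools is $n\P(N\in A)+o(n)$. The difference is a lower bound on the expected number of empty schools, which is $n(1-\lambda+\lambda u)+o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $s=\lfloor\sqrt d\rfloor\ge2$. Consider the event that $\sum_kN_k=s$ and $\sum_k(d-k)N_k\le d-1$. There are $\binom{d-1}s$ sequences of $s$ positive integers with sum at most $d-1$, so this event has probability
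\[
p=\frac{e^{-d}}{s!}\binom{d-1}{s}\ge e^{-d}\,\frac{(s^2-s)^s}{(s!)^2}\ge\frac{e^{-d+2s}}{4e^2s}.
\]
Here we used $s!\le e\sqrt s\,(s/e)^s$ and $(1-1/s)^s\ge1/4$. On this event, Lemma~\ref{lem:rho}(b) gives $1-\sum_k\rho_kN_k\ge1/d-su$. By Lemma~\ref{lem:vacancy}, $u\ge p(1/d-su)$. Since $s(s+1)\le3d/2$ and $s\ge\sqrt d-1$,
\[
u\ge\frac p{d(s+1)}\ge\frac{e^{-d+2\sqrt d}}{6e^4d^2}\ge\frac{e^{-d+2\sqrt d}}{330d^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $b=\sqrt{(\ln d)/(2d)}$ and $\ell=\lceil bd\rceil\le d$. We must show that $u\ge e^{-bd}/10$, so we may assume that $u\le e^{-bd}$. Lemma~\ref{lem:rho}(c) then gives $\rho_k\le e^{-bk}$. For $d\ge100$ we have $b<0.16$, so $1-e^{-b}\ge0.92b$ and
\[
\sum_{\ell\le k<d}\rho_k\le\frac{e^{-b^2d}}{0.92b}=\frac1{0.92}\sqrt{\frac2{\ln d}}\le0.72.
\]
Restricting the expectation in Lemma~\ref{lem:vacancy} to the event $N_0=\dots=N_{\ell-1}=0$ gives
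\[
u\ge0.28e^{-\ell}\ge0.28e^{-1}e^{-bd}\ge e^{-bd}/10.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slack}(a) and (c)]
For (a), let $\omega_{ia}$ be the largest probability of $a$ that student $i$ can obtain with a list of length $d$, given $R_{-i}$. By~\eqref{eq:sp}, she obtains it whenever she ranks $a$ first. Let $C_i$ be the set of schools that exactly $d$ other students rank first. Put $\pi_i=|C_i|/n$ and $O_i=\frac1n\sum_{a\in C_i}\omega_{ia}$. Both depend only on $R_{-i}$, and $\pi_i\to\pi=e^{-\lambda}\lambda^d/d!$ in probability.

Consider the students who share their first choice with exactly $d$ others. Their expected number is $\sum_i\E\pi_i$, and the expected number who get that choice is $\sum_i\E O_i$. At most one in each group of $d+1$ gets it, so
\[
\frac1m\sum_i\E O_i\le\frac\pi{d+1}+o(1).
\]
Given $R_{-i}$, the probability that $i$ is unmatched is at least
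\[
\E\Bigl[\mathbf 1\{R_i\subseteq C_i\}\Bigl(1-\sum_{a\in R_i}\omega_{ia}\Bigr)\Bigm|R_{-i}\Bigr]=\pi_i^d-d\,\pi_i^{d-1}O_i+O(d^3/n).
\]
The error term accounts for sampling without replacement. Averaging gives
\[
u\ge\pi^d/(d+1)=\exp(-d^2\ln d+O(d^2)).
\]

For (c), the number of students who get their first choice is at most the number of distinct first choices, whose mean is $n(1-(1-1/n)^m)$. So $\rho_1\ge c_\lambda$ in the limit, and Lemma~\ref{lem:rho}(c) gives $u\ge c_\lambda^d$. Under Serial Dictatorship, fewer than $m$ schools are taken at any student's turn. She is therefore unmatched with probability at most $(m/n)^d$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

In large balanced markets with uniformly random lists, strategyproofness costs little in terms of list length. A loss of $e^{-L}$ needs lists of length about $L$ without incentive constraints, and about $L+2\sqrt L$ with them. Lotteries over deterministic strategyproof mechanisms need length $L^{2-o(1)}$.

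Three questions remain open. For universally strategyproof mechanisms, we do not know whether the optimal exponent is of order $\sqrt d$, of order $\sqrt{d\ln d}$, or in between. We do not know whether lists of length $O(\ln n)$ let a strategyproof mechanism match everyone with high probability in a balanced market. Finally, it would be valuable to find the optimal loss when the mechanism must also be ex post Pareto efficient.

\appendix
\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
A school listed by $k$ students offers $1/k$ to each, so Equal Shares is feasible. The offers to $i$ depend only on $R_{-i}$, so it is strategyproof by the argument in the proof of Theorem~\ref{thm:feasible}.

Fix $R_i$ and let $X=\sum_{j\ne i}|R_j\cap R_i|$. By convexity, the offers on her list add up to at least $d^2/(d+X)$. She is thus matched with certainty unless $X>d^2-d$. The terms of $X$ are independent and hypergeometric. By~\cite[Theorem~4]{Hoe}, the moment generating function of each is at most that of a binomial variable with parameters $d$ and $d/n$. So $\E e^{sX}\le\exp(\lambda d^2(e^s-1))$ for $s\ge0$, and the upper tail bound in~\eqref{eq:tail} applies with $\nu=\lambda d^2$ and $x=d^2-d$. This gives the stated probability.

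Lemma~\ref{lem:rho}(c) holds in every finite market, and so does the bound $\rho_1\ge1-\frac nm(1-(1-1/n)^m)$. For a universally strategyproof mechanism with $d=o(\ln n)$, they give $mU\ge m(c_\lambda-o(1))^d=n^{1-o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hetero}]
Now $m/n\to\lambda=\E Q$. Let $w^*$ be the largest weight. Unlisted schools stay empty, so every mechanism has loss at least $e^{-\lambda w^*d}/\lambda$.

\emph{Upper bound.} The proofs of Lemma~\ref{lem:uniform} and Theorem~\ref{thm:feasible} hold with $q_a$ in place of the capacity $1$, and the Birkhoff--von Neumann theorem holds for integer capacities. In the limit tree, a school of weight $w$ has $\Pois(\lambda w)$ students in each position. The type of a listed school has the law of $(W,Q)$ biased by $W$. The proof of Lemma~\ref{lem:limit} applies with $O(d/n)$ in place of $d/n$. The bias cancels the factor $w$ in Mecke's formula, so~\eqref{eq:balance} becomes
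\[
\lambda\bar u=\E\Bigl(Q-\sum_j\min(z_j,\tfrac12)\Bigr)_+,
\]
where the root has the unbiased law.

Let $\tau=\lambda\sum_{k<d}\P(F_k<1)\le\lambda d$. A school of weight $w$ sees $N\sim\Pois(w\tau)$ positive demands and offers at least $1/(N+2)$. If $\tau\le d/(2w^*)$, the argument for~\eqref{eq:students} gives
\[
\bar u\le\P(\Pois(d^2/2)>d^2-2d)=e^{-\Omega(d^2)}.
\]
Suppose instead that $\tau>d/(2w^*)$. Except with probability $e^{-\Omega(d)}$, all $d$ offers of a student are at least $1/(2\lambda w^*d+2)$. Then only $O(\sqrt d)$ indices $k$ have $0<1-F_k<d^{-1/2}$. So the number of demands of size at least $d^{-1/2}$ at a root of weight $w$ is Poisson with mean $w(\tau-O(\sqrt d))=\Omega(d)$. A root with $Q\sqrt d$ such demands is full. By~\eqref{eq:tail}, $\bar u\le e^{-\Omega(d)}$.

\emph{Lower bound.} Lemma~\ref{lem:rho}(a) does not involve the distribution of lists. In the proof of Lemma~\ref{lem:rho}(c), let $Y$ be the share of the total weight outside the menu, and replace $d/n$ with $O(d/n)$. This gives $\rho_k\le u^{k/d}$ in the limit. Apply the proof of Lemma~\ref{lem:vacancy} to each type $(w,q)$ separately, with $A=\{\nu:\sum_k\rho_k\nu_k<q\}$. We obtain
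\[
\lambda u\ge\E\Bigl(Q-\sum_{k<d}\rho_kN_k\Bigr)_+,
\]
where, given $(W,Q)$, the $N_k$ are independent $\Pois(\lambda W)$ variables.

Let $b=\sqrt{(\ln d)/d}$ and $\ell=\lceil bd\rceil$. If $u>e^{-bd}$ we are done. Otherwise $\sum_{k\ge\ell}\rho_k\le d^{-1}/(1-e^{-b})$, which is at most $1/(2\lambda w^*)$ for large $d$. Restricting to the event $N_0=\dots=N_{\ell-1}=0$ gives $\lambda u\ge\frac12e^{-\lambda w^*\ell}=e^{-O(\sqrt{d\ln d})}$.
\end{proof}

\end{document}
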